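# How Sufficient Are Inner-Product CLIP Encoders? A Sharp Dimension Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Oko, Lin, Cai and Mei showed that CLIP encoders are approximate sufficient statistics whenever the contrastive excess risk is small. With the inner-product similarity, the excess risk can stay bounded away from zero in very high dimension. We determine how much shared information the encoders lose in this case. Suppose that image and text are conditionally independent given a variable with $S$ values, that the embedding dimension is $p$, and that the density ratio and the exponentiated score lie in $[1/c_1,c_1]$. For large batches, $S\le p\le S^{O(1)}$ and $8\le c_1\le S^{1/3}$, the worst-case information loss of a global minimizer is
$$\min\{c_1S/p,\ \sqrt{S/p}\}$$
up to polylogarithmic factors. The lower bound is an explicit distribution on which every global minimizer, at every batch size, *discards a shared feature entirely*. The matching upper bound holds for all local minimizers and does not involve the excess risk.

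## 1 Introduction

Contrastive Language-Image Pre-training (CLIP) [RKH+21] learns an image encoder $u$ and a text encoder $v$, which are then frozen and reused. Oko, Lin, Cai and Mei [OLCM25] measure an encoder by its *sufficiency* $\mathrm{Suff}(u)=I(x;y)-I(u(x);y)$, the information about the text $y$ that is lost in encoding the image $x$. This quantity controls the error of downstream diffusion models and vision-language models. They bound it in two ways:

- *Exact minimizers.* Encoders whose score minimizes the CLIP risk over all functions are sufficient statistics.
- *Near-minimizers.* Under a boundedness assumption, the sufficiency is at most a constant times the excess risk over that unconstrained minimum.

Both results need the architecture to represent the optimal score $\log r$, where $r$ is the image-text density ratio. If the modalities are independent given a variable with $S$ values, then $r$ has rank at most $S$. The sample complexity theory of [OLCM25] exploits this by using the *logarithm* of an inner product as the score. Their experiments, like CLIP itself, use an inner product without the logarithm, and $\log r$ can be far from every matrix of moderate rank. This raises two questions.

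1) *Do minimizers with the inner-product score become sufficient once $p\gg S$?* There is ample room to store all the shared information. The loss might nevertheless prefer to spend that room on fitting the logarithm.

2) *Can sufficiency be bounded when the excess risk is large?* An argument that passes through the excess risk cannot distinguish a poorly fitted score from an encoder that has lost information.

In Section 3 we answer the second question affirmatively. Every local minimizer with a bounded score is **approximately sufficient, however large its excess risk**.

In Section 4 we answer the first question negatively, which is our main result. For every $p$ polynomial in $S$, we construct a distribution and identify all global minimizers of its nonconvex CLIP risk. All of them **ignore a shared feature exactly**, and the information they lose matches the bound of Section 3. Consequently, for inverse-polynomial $\varepsilon$, the dimension needed to guarantee $\varepsilon$-sufficient encoders is
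$$p=\widetilde\Theta\big(S\cdot\min\{c_1/\varepsilon,\ 1/\varepsilon^2\}\big).$$
With the logarithmic link, $p=S$ already gives $\varepsilon=0$.

## 2 Related literature

**Approximate sufficient statistics.** The closest works are [OLCM25] and [LM25]. The latter extends sufficiency to $f$-divergences and bounds it by a generalization error plus the approximation error of the score class. Our upper bound has no such approximation term. For the spectral contrastive loss [HWGM21] the optimal score is $r$ itself, so dimension $S$ gives exact sufficiency. Our lower bound separates the CLIP loss from it.

**Expressivity of inner-product scores.** Rank obstructions to representing log-probabilities appear in [YDSC18, UST+24]. Stuart and Wolf [SW26] prove universal approximation as the dimension grows. Li, Zhang, Ying and Zhou [LZYZ26] bound the best excess risk in dimension $p$ by the spectral tail of $\log r$. The dimension needed for large retrieval margins is studied in [BBKP26]. These works concern what a score can represent, whereas we study what the encoders of a minimizer retain.

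**Feature suppression.** Competition between features in contrastive learning was documented in [CLL21]. In [RSY+21], encoders that keep a feature and encoders that suppress it can both be optimal. In the linear models of [XJG+23], too small an embedding dimension causes suppression. In our example the encoders are arbitrary functions, the dimension exceeds the rank of $r$ by any polynomial factor, and all minimizers suppress the feature.

**Proof techniques.** Second-order conditions for low-rank factorizations are a standard tool [BM03, HLB20], and we average them over directions as in [MMMO17]. The pigeonhole argument over model sizes in Proposition 2 is adapted from [BGH+24].

## 3 Sufficiency of inner-product CLIP encoders

### 3.1 Setup

Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with positive marginals. Put $Q=P_X\times P_Y$ and $r=P/Q$. Norms, inner products and singular values of kernels on $\mathcal X\times\mathcal Y$ refer to $L^2(Q)$ unless stated otherwise.

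For a score $f$ and i.i.d. pairs $(x_j,y_j)_{j\le K}$ from $P$, the CLIP risk is $\mathsf R_K(f)=\mathbb E[\ell^{\rm row}+\ell^{\rm col}]$, where
$$\ell^{\rm row}=-\log\frac{e^{f(x_1,y_1)}}{\sum_j e^{f(x_1,y_j)}},\qquad \ell^{\rm col}=-\log\frac{e^{f(x_1,y_1)}}{\sum_j e^{f(x_j,y_1)}}.$$
A *minimizer in dimension $p$* minimizes $\mathsf R_K(\langle u,v\rangle)$ over all maps $u:\mathcal X\to\mathbb R^p$ and $v:\mathcal Y\to\mathbb R^p$.

Write $r_u=\mathbb E_Q[r\mid u(x),y]$, so that $\mathrm{Suff}(u)=\mathbb E_P\log(r/r_u)$. Up to a factor of two, $\|r-r_u\|^2$ is the $\chi^2$-sufficiency of [LM25]. Every statement about $u$ below also holds for $v$.

**Assumption 1 (Finite separator).** The image and the text are conditionally independent given a variable with at most $S$ values.

**Assumption 2 (Bounded ratio and score).** Both $r$ and $e^{\langle u,v\rangle}$ take values in $[1/c_1,c_1]$.

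Assumption 1 is Example 1 of [OLCM25] and covers their hierarchical model. Assumption 2 is their boundedness assumption, imposed here only on the minimizer under study.

### 3.2 Local minimizers as near-sufficient statistics

**Theorem 1 (Sufficiency without small excess risk).** *Let $K\ge2$, and let $(u,v)$ be a local minimizer in dimension $p$ with $|\langle u,v\rangle|\le B$, where $B\ge1$. Let $\tau_k^2=\sum_{i>k}\sigma_i(r)^2$. Then for every $k\ge1$,*
$$\|r-r_u\|\le\Big(1+\frac{e^{2B}}{K-1}\Big)\Big(26B^2\sqrt{\frac kp}+3\tau_k\Big).$$

The proof is in Appendix A.1. Briefly, the lost information $r-r_u$ gives a descent direction for the risk. At a local minimizer, no rank-one direction has slope steeper than $O(B^2/\sqrt p)$. Note that the theorem involves the spectrum of $r$ rather than that of $\log r$.

**Corollary 1.** *In the setting of Theorem 1, suppose Assumption 1 holds. Put $\rho=26B^2\big(1+\frac{e^{2B}}{K-1}\big)\sqrt{S/p}$ and $\theta=\min\{1,\rho\}$. Then*
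$$\mathrm{Suff}(u)\le\min\Big\{\frac{\rho^2}{\min r},\ \theta\log\frac{eS}{\theta}\Big\}.$$

The proof is in Appendix A.2.

### 3.3 Near-minimizers without boundedness

For large batches, both exact optimality and boundedness can be dropped, at the price of some exceptional dimensions. The large-batch limit of the excess risk is
$$\mathsf E_\infty(f)=2I(x;y)-2\mathbb E_Pf+\mathbb E_x\log\mathbb E_ye^f+\mathbb E_y\log\mathbb E_xe^f\ \ge0,$$
where $\mathbb E_x$ and $\mathbb E_y$ refer to the marginals. Let $\mathsf E^{(p)}$ be its infimum over scores of rank at most $p$.

**Proposition 2 (Near-minimizers in most dimensions).** *Suppose Assumption 1 holds. Let $\delta>0$ and $\theta=\min\{1,3\sqrt{S\delta}\}$. For all but at most $2\delta^{-1}\log S$ values of $p$, every pair of $p$-dimensional encoders with $\mathsf E_\infty(\langle u,v\rangle)\le\mathsf E^{(p)}+\delta$ satisfies $\mathrm{Suff}(u)\le\theta\log(eS/\theta)$.*

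The proof is in Appendix A.3. In particular, $\varepsilon$-sufficiency of good near-minimizers can fail in only $\widetilde O(S/\varepsilon^2)$ dimensions.

## 4 A matching lower bound

Fix $A\ge1$, and let $S\le p\le S^A$ and $8\le c_1\le S^{1/3}$. From now on, $c,C>0$ denote constants depending only on $A$, and $S\ge C$.

**The parameters.** Set $D=\lceil4A\rceil$, $m=\lceil p^{1/D}\rceil$, $n=\lfloor S/4\rfloor$, and
$$\eta=\min\Big\{\frac12,\ \max\Big\{\frac4{c_1},\sqrt{\frac Sp}\Big\}\Big\},\qquad \beta=\frac{c_0}{(\log S)^{D+3}}\sqrt{\frac Sp},$$
where $c_0\le1/8$ is a small constant depending on $A$. For $J\subseteq[m]^D$ and $T\subseteq[D]$, let $J_T$ be the projection of $J$ onto the coordinates in $T$. Choose a nonempty $J$ and an integer $n_0$ with
$$n_0+\sum_{T\ne\emptyset}|J_T|=p,\qquad \eta^{-2}\le n_0\le\eta^{-2}+2^D.\tag{1}$$
Such a choice exists because adding one tuple to $J$ raises the sum by less than $2^D$, and $J=[m]^D$ makes it at least $p$.

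**The data distribution.** An image is a list of bits
$$x=(a,b,z)\in\{\pm1\}^{n_0}\times\{\pm1\}^{D\times m}\times\{\pm1\}^n.$$
A text $y$ names $D+2$ of these bits and guesses their values. It consists of indices $i\in[n_0]$, $j\in J$, $k\in[n]$ and signs $\zeta_0,\zeta_1,\dots,\zeta_D,\zeta$. The correctness of the guesses is recorded by
$$\xi_0=\zeta_0a_i,\qquad \xi_l=\zeta_lb_{l,j_l}\quad(1\le l\le D),\qquad h=\zeta z_k.$$
Let $Q$ be uniform, and define $P$ through
$$r=r_0+\beta h,\qquad r_0=\big(1+(1-\eta)\xi_0\big)\Big(1+\frac1{2D}\sum_{l=1}^D\xi_l\Big).\tag{2}$$
Finally, let $f_\star=\log r_0-\mathbb E_Q\log r_0$. This score does not involve the shared feature $h$.

**Theorem 3 (Every minimizer discards a shared feature).** *The distribution (2) satisfies Assumption 1. For every $K\ge2$, the unique minimizer of $\mathsf R_K$ among all scores of rank at most $p$ is $f_\star$. Every global minimizer $(u,v)$ in dimension $p$ satisfies Assumption 2. Moreover, $u$ does not depend on $z$, $v$ does not depend on $(k,\zeta)$, and*
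$$\|r-r_u\|\ge\beta,\qquad \min\{\mathrm{Suff}(u),\mathrm{Suff}(v)\}\ \ge\ \frac{\beta^2}{4\eta}\ \ge\ \frac{c}{(\log S)^{2D+6}}\min\Big\{\frac{c_1S}p,\sqrt{\frac Sp}\Big\}.$$

The proof is in Appendix B. Combining the theorem with Corollary 1 for $B=\log c_1$ gives the dimension law.

**Corollary 2 (Sharp dimension law).** *Let $S\le p\le S^A$, $8\le c_1\le S^{1/3}$ and $K\ge c_1^2+1$. The supremum of $\mathrm{Suff}(u)$ over all distributions and global minimizers in dimension $p$ satisfying Assumptions 1 and 2 is*
$$\widetilde\Theta\big(\min\{c_1S/p,\ \sqrt{S/p}\}\big),$$
*where $\widetilde\Theta$ hides constants and powers of $\log S$ that depend only on $A$. For fixed $c_1$, the supremum is $\widetilde\Theta(S/p)$ for every $K\ge2$.*

**Proof strategy of Theorem 3: the logarithm occupies every dimension.** The three parts of the image play different roles.

- *The bits $b$ use up the dimensions.* They need few separator states, but the logarithm creates interactions among them. With the bits $a$, these give $f_\star$ exactly $p$ nonzero singular values, each at least $c/\sqrt p$.
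- *The feature $z$ is not worth a dimension.* Its signal is spread over $n$ singular values of size $\beta/\sqrt n\ll1/\sqrt p$.
- *The mask $a$ makes the feature informative.* On half of all pairs $r_0$ is of order $\eta$, so the feature carries information of order $\beta^2/\eta$. The mask has a flat spectrum, so a score cannot cheaply target those pairs.

For a quadratic loss, the Eckart–Young theorem would finish the proof. The CLIP loss has weights that are not a product measure, and it grows only linearly in large score errors. We handle the weights by averaging over product measures, and the large errors by hypercontractivity.

**Remark 1 (No logarithms for fixed $c_1$).** Suppose $c_1$ is fixed and we minimize only over scores with $|f|\le\log c_1$, as in [OLCM25]. Then Theorem 3 holds with $\beta=c_0\sqrt{S/p}$, where $c_0$ depends on $A$ and $c_1$. The minimizer is interior, so Theorem 1 applies to it. Hence the worst case over local minimizers is exactly $\Theta(S/p)$.

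**Remark 2 (The excess risk cannot detect this rate).** For every $S\le p\le S^A$, there is a distribution satisfying Assumption 1, with $r\in[1/8,8]$, on which every rank-$p$ score bounded by $B\ge1$ has excess risk at least $c/B$. Bounds that pass through the excess risk therefore do not decay over this range of $p$.

Both remarks are proved in Appendix B.5.

## 5 Conclusion

With the inner-product score, CLIP minimizers can fail to be sufficient in every polynomial dimension. They remain approximately sufficient, at a rate governed by the rank of the density ratio, and we determined that rate up to polylogarithmic factors.

Our results concern the population risk and unnormalized embeddings. We do not determine the sharp dependence on $c_1$ when $c_1>S^{1/3}$ or $K\ll c_1^2$. We also leave open whether the bound $\widetilde O(\sqrt{S/p})$ holds for global minimizers in every dimension when their scores are unbounded.

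## References

[BBKP26] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[BGH+24] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

[BM03] S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.

[CLL21] T. Chen, C. Luo, L. Li. Intriguing properties of contrastive losses. *NeurIPS*, 2021.

[HLB20] W. Ha, H. Liu, R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization*, 2020.

[HWGM21] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

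[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[LM25] L. Lin, S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.

[LZYZ26] Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.

[MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[OLCM25] K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.

[RKH+21] A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

[RSY+21] J. Robinson, L. Sun, K. Yu, K. Batmanghelich, S. Jegelka, S. Sra. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

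[SW26] A. Stuart, F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.

[UST+24] T. Uesaka, T. Suzuki, Y. Takida, C.-H. Lai, N. Murata, Y. Mitsufuji. Understanding multimodal contrastive learning through pointwise mutual information. arXiv:2404.19228, 2024.

[XJG+23] Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.

[YDSC18] Z. Yang, Z. Dai, R. Salakhutdinov, W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

# Appendix

We write $\mathbb E_0$ for expectation when all $x_j$ and $y_j$ are drawn independently from the marginals. Thus
$$\mathsf R_K(f)=\mathbb E_0\big[r(x_1,y_1)(\ell^{\rm row}+\ell^{\rm col})\big].$$
We write $w_1,\dots,w_K$ for the softmax weights of whichever of the two losses is under discussion.

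## A Proofs in Section 3

### A.1 Proof of Theorem 1

Let $f=\langle u,v\rangle$ and $M=r-r_u$. Denote by $\mathsf R'[T]$ and $\mathsf R''[T]$ the first two derivatives of $t\mapsto\mathsf R_K(f+tT)$ at zero.

**Step 1: lost information gives a descent direction.** Let $T$ be a rank-$k$ truncated singular value decomposition of $M$. The kernel $M$ is obtained by applying one orthogonal projection to every column of $r$, so $\|M-T\|\le\tau_k$. The columns of $T$ lie in the column space of $M$, so $\mathbb E_Q[T\mid u(x),y]=0$.

The weights depend on images only through $u$. Hence the contribution of $r_u$ to $\mathsf R'[T]$ vanishes, and we may replace $r$ by $M$. The row loss contributes
$$-\|T\|^2+\mathbb E_0\Big[M(x_1,y_1)\sum_jw_jT(x_1,y_j)\Big].$$
The sum is symmetric in $y_1,\dots,y_K$, so we may replace $M(x_1,y_1)$ by $K^{-1}\sum_jM(x_1,y_j)$. The rows of $M$ have mean zero, so this average has second moment $\|M\|^2/K$. The weighted sum has second moment at most $K\|T\|^2$. By Cauchy–Schwarz, the row contribution is at most $-\|T\|^2+\|M\|\|T\|\le\tau_k\|T\|$.

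In the column loss, the terms $w_jT(x_j,y_1)$ with $j\ge2$ vanish on averaging $x_j$ given $u(x_j)$. What remains is $-\mathbb E_0[(1-w_1)M(x_1,y_1)T(x_1,y_1)]$. We have $1\ge1-w_1\ge\kappa_K:=(1+e^{2B}/(K-1))^{-1}$. Writing $M=T+(M-T)$ and adding the two contributions gives
$$-\mathsf R'[T]\ge\kappa_K\|T\|^2-2\tau_k\|T\|.\tag{3}$$

**Step 2: no text attracts much softmax weight.** We claim that for the row loss and every $y$,
$$\sum_j\mathbb E[w_j\mid y_j=y]\le12B.\tag{4}$$
Move the single vector $v(y)$ toward $\mathbb Ev$. The score in column $y$ changes at rate $\Delta(x)=\mathbb E_{y'}f(x,y')-f(x,y)$, where $|\Delta|\le2B$. The derivative of the risk is zero. After division by $P_Y(y)$, the column loss contributes at most $4B$, and position $1$ of the row loss contributes at most $2B$. Therefore
$$(K-1)\,\mathbb E[w_2\Delta(x_1)\mid y_2=y]\ge-6B.$$
Let $w_2'$ be the weight obtained on replacing $y_2=y$ by an independent $y'\sim P_Y$. Convexity of log-sum-exp gives
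$$w_2\big(f(x_1,y')-f(x_1,y)\big)\le\log(1-w_2)-\log(1-w_2')\le-w_2-\log(1-w_2').$$
The variable $w_2'$ has the unconditional law of $w_2$. At most one weight exceeds $1/2$, and $1-w_j\ge(1+e^{2B})^{-1}$ for all $j$. Hence
$$-(K-1)\,\mathbb E\log(1-w_2')=-\mathbb E\sum_{j\ge2}\log(1-w_j)\le2+\log(1+e^{2B})\le2B+3.$$
It follows that $(K-1)\mathbb E[w_2\mid y_2=y]\le8B+3$. Adding $w_1\le1$ proves (4). The same bound holds for images in the column loss.

**Step 3: rank-one directions are nearly flat.** John's theorem [Joh48] states that every symmetric convex body in $\mathbb R^p$ has an invertible linear image lying between the centered balls of radii $1$ and $\sqrt p$. Apply it to the convex hull of the points $\pm u(x)$ and a small ball, chosen so that $|\langle\cdot,v(y)\rangle|\le B$ on the hull. Transform $v$ by the inverse transpose. Then $|u|\le\sqrt p$ and $|v|\le B$, and after rescaling,
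$$|u(x)|^2,\ |v(y)|^2\le B\sqrt p.$$
These changes preserve $f$, $r_u$ and local minimality.

Let $\varphi(x)$ and $\chi(y)$ have unit $L^2$ norm. Adding $t\varphi$ to the coordinate $u_i$ and $t\chi$ to $v_i$ changes the score to $f+tT_i+t^2\varphi\chi$, where $T_i=\varphi v_i+u_i\chi$. Local minimality gives
$$\mathsf R''[T_i]+2\mathsf R'[\varphi\chi]\ge0.$$
Here $\mathsf R''[T_i]$ is a sum of two expected softmax variances, each at most the corresponding second moment. Also $\sum_iT_i^2\le2B\sqrt p\,(\varphi^2+\chi^2)$. By (4),
$$\sum_i\mathsf R''[T_i]\le2\cdot2B\sqrt p\,(1+12B)\le52B^2\sqrt p.$$
Summing over $i\le p$ therefore yields $-\mathsf R'[\varphi\chi]\le26B^2/\sqrt p$.

Applying this to the singular pairs of $T$ gives $-\mathsf R'[T]\le26B^2\sqrt{k/p}\,\|T\|$. Together with (3) and $\|M\|\le\|T\|+\tau_k$, this proves the theorem. ∎

### A.2 Proof of Corollary 1

Under Assumption 1, $r(x,y)=\sum_sP(s\mid x)P(y\mid s)/P(y)$, so $\tau_S=0$ and $\|M\|\le\rho$. The first bound follows from $\mathrm{Suff}(u)\le\mathbb E_Q[M^2/r_u]$.

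For the second bound, put $\Lambda=r/r_u$. The formula for $r$ holds for $r_u$ with $P(s\mid u(x))$ in place of $P(s\mid x)$. Hence $\Lambda\le\sum_sP(s\mid x)/P(s\mid u(x))$, with $0/0=0$, and so $\mathbb E_P\Lambda\le S$.

Let $U=(1-1/\Lambda)_+$ and $\theta_0=\mathbb E_PU=\frac12\mathbb E_Q|M|$. We have $\log\Lambda\le U(1+\log\Lambda)$ pointwise. Jensen's inequality under the measure $UP/\theta_0$ gives
$$\mathrm{Suff}(u)\le\theta_0\log(eS/\theta_0),\tag{5}$$
the case $\theta_0=0$ being trivial. The right side is increasing on $(0,1]$, and $\theta_0\le\theta$. ∎

### A.3 Proof of Proposition 2

The sequence $\mathsf E^{(p)}$ is nonnegative and nonincreasing, and $\mathsf E^{(0)}=2I(x;y)\le2\log S$. Thus $\mathsf E^{(p)}-\mathsf E^{(p+1)}\le\delta$ for all but $2\delta^{-1}\log S$ values of $p$. Fix such a $p$. Then no rank-one addition lowers $\mathsf E_\infty(f)$ by more than $2\delta$, where $f=\langle u,v\rangle$.

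The rows of $M$ span a space of dimension $k\le S$. By Lewis's theorem [Lew78], every $k$-dimensional subspace of $L^1(P_Y)$ has a basis $\psi=(\psi_1,\dots,\psi_k)$ with $\mathbb E[\psi\psi^{\mathsf T}/|\psi|]=I_k$, the integrand being zero where $\psi=0$. Write $M(x,y)=\langle\gamma(x),\psi(y)\rangle$. Since $\mathbb E|\psi|=k$, Cauchy–Schwarz gives $\mathbb E_y|M(x,y)|\le\sqrt k\,|\gamma(x)|$.

For a standard Gaussian vector $G$, let $\varphi=\mathrm{sgn}\langle G,\gamma\rangle$ and $\chi=\mathrm{sgn}\langle G,\psi\rangle$. Wherever $M\neq0$, we have $\mathbb E_G[\varphi\chi]=\frac2\pi\arcsin\frac{M}{|\gamma||\psi|}$. Since $t\arcsin t\ge t^2$, it follows that $\mathbb E_G\mathbb E_y[M\varphi\chi]\ge\frac2\pi|\gamma(x)|$. Hence for some $G$,
$$\Delta:=\mathbb E_Q[M\varphi\chi]\ge\frac{4\theta_0}{\pi\sqrt S}.$$

Put $T=(\varphi-\mathbb E[\varphi\mid u])\chi$. Then $|T|\le2$ and $\mathbb E_PT=\Delta$. Both log-partition terms of $\mathsf E_\infty$ have zero derivative in the direction $T$, because $f$ depends on $x$ only through $u$. Hoeffding's lemma gives
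$$\mathsf E_\infty(f+tT)\le\mathsf E_\infty(f)-2t\Delta+4t^2.$$
Taking $t=\Delta/4$ shows $\Delta^2/4\le2\delta$. Hence $\theta_0\le3\sqrt{S\delta}$, and (5) finishes the proof. ∎

## B Proof of Theorem 3

### B.1 Properties of the construction

The definition of $\eta$ gives
$$\eta\ge4/c_1\ge4S^{-1/3},\qquad \eta^{-1}\le2\sqrt{p/S},\qquad \eta^{-5}\le p,\qquad \beta\le\eta/4.\tag{6}$$
Under $Q$, the variables $\xi_0,\dots,\xi_D,h$ are independent uniform signs, even conditionally on $x$ or on $y$. Thus $P$ has uniform marginals.

Define $\omega=1$ on $\{\xi_0=1\}$ and $\omega=\eta$ on $\{\xi_0=-1\}$. Then $r_0\ge\omega/2$, $r\ge r_0/2$, and $1/c_1\le r\le4$.

**The separator.** Splitting according to the text's index and sign writes $1+\xi_0$, $1+\xi_l$ and $1+h$ as sums of at most $2n_0$, $2m$ and $2n$ nonnegative rank-one kernels, respectively. Moreover,
$$r=\big(\eta+(1-\eta)(1+\xi_0)\big)\Big(\frac12+\frac1{2D}\sum_l(1+\xi_l)\Big)-\beta+\beta(1+h),$$
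and the constant term $\eta/2-\beta$ is positive. So $P$ is a mixture of at most $(2n_0+1)(2Dm+1)+2n\le CS^{11/12}+S/2\le S$ product measures. This is Assumption 1.

**The spectrum of $f_\star$.** Expanding in the signs gives $f_\star=f_0+f_1$, where
$$f_0=\lambda\xi_0,\qquad \lambda=\tfrac12\log\tfrac{2-\eta}{\eta}\ge\tfrac12,\qquad f_1=\sum_{\emptyset\ne T\subseteq[D]}\lambda_T\prod_{l\in T}\xi_l.$$
Each $\lambda_T$ is an average of a mixed derivative of order $|T|$ of $\log(1+\frac1{2D}\sum_l t_l)$ on $[-1,1]^D$. That derivative has constant sign and magnitude at least $(3D)^{-D}$. Hence $|\lambda_T|\ge c$.

The kernel $\prod_{l\in T}\xi_l$ is a sum of $|J_T|$ rank-one terms, one for each value $t$ of $j_T$. The left factor of a term is a monomial in $b$. Its right factor is $\mathbf 1\{j_T=t\}\prod_{l\in T}\zeta_l$, which has norm at least $|J|^{-1/2}\ge p^{-1/2}$. Similarly, $\xi_0$ is a sum of $n_0$ rank-one terms of norm $n_0^{-1/2}$. All left factors are mutually orthogonal and have mean zero, and the same holds for the right factors. By (1),
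$$\operatorname{rank}f_\star=p,\qquad \sigma_p(f_\star)\ge c/\sqrt p.\tag{7}$$
Finally, $|f_\star|\le\lambda+\log3\le\log(3\sqrt{c_1/2})<\log c_1$.

### B.2 Decomposing the risk into a cost and a gain

Let $H(t)=\min\{t^2,|t|\}$. We will use the elementary bounds
$$H(s+t)\le4H(s)+4H(t),\qquad e^t-1-t\ge H(t)/3,\qquad H(\alpha t)\le\alpha H(t)\quad(0\le\alpha\le1).$$
Fix a score $f$. Let $\mathcal E$ be its excess CLIP risk under the distribution $r_0Q$, for which $f_\star$ is optimal.

**Lemma 1 (Cost and gain).** *There is a number $\gamma$, equal to some entry of $f-f_\star$, such that $g=f-f_\star-\gamma$ satisfies*
$$\Gamma:=\mathbb E_Q[\omega H(g)]\le C\mathcal E,\qquad \mathsf R_K(f)-\mathsf R_K(f_\star)\ge\tfrac12\mathcal E-\beta\,\mathbb E_Q[h\kappa g].$$
*Here $\kappa\in[0,2]$ is a function of $(\xi_0,\dots,\xi_D)$ that does not depend on $f$ or $\beta$.*

*Proof.* **The cost.** Put $\bar g=f-f_\star$, $r_j=r_0(x_1,y_j)$ and $g_j=\bar g(x_1,y_j)$. By symmetry, the row part of $\mathcal E$ equals
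$$\frac1K\,\mathbb E_0\sum_jr_j\Big(\log\frac{\sum_lr_le^{g_l}}{\sum_lr_l}-g_j\Big)=\frac1K\,\mathbb E_0\min_{t\in\mathbb R}\sum_jr_j\big(e^{g_j+t}-1-g_j-t\big).$$
For every $t$, the terms $j$ and $l$ of the last sum add up to at least $\frac1{12}\min\{r_j,r_l\}H(g_j-g_l)$. Averaging over pairs gives, uniformly in $K$,
$$\mathbb E\big[\min\{\omega(x,y),\omega(x,y')\}\,H(\bar g(x,y)-\bar g(x,y'))\big]\le C\mathcal E\tag{8}$$
for independent uniform $x,y,y'$. The column part gives the same bound for two entries in one column.

Start from a uniform pair $(x,y)$ and form the path
$$(x,y),\quad(x,y'),\quad(x',y'),\quad(x',y''),\quad(x'',y''),$$
where each new variable is uniform subject to $\xi_0=1$ on the new pair. The three variables involved in any one step have joint density at most $4$. By (8),
$$\mathbb E\big[\omega(x,y)H(\bar g(x,y)-\bar g(x'',y''))\big]\le C\mathcal E.$$
Given $(x,y)$, the density of $y''$ is $1+\xi_0(x,y'')/n_0\ge1/2$. So the conditional law of $(x'',y'')$ dominates half the uniform law on $\{\xi_0=1\}$. The last bound thus holds, with twice the constant, for an independent uniform pair from that set. Fixing the best such pair defines $\gamma$.

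**The gain.** Adding a constant to the score changes neither loss. Write each loss at $f_\star+g$ as its value at $f_\star$, plus a term linear in $g$, plus a remainder. The remainder is nonnegative by convexity. Under the weight $r_0$, the linear term has mean zero and the remainders have total mean $\mathcal E$. Since $r\ge r_0/2$, the remainders contribute at least $\mathcal E/2$ under the weight $r$.

It remains to integrate the linear terms against $\beta h(x_1,y_1)$. For the row loss, the linear term is
$$-(1-w_1)g(x_1,y_1)+\sum_{j\ge2}w_jg(x_1,y_j),$$
with weights computed from $f_\star$. The terms $j\ge2$ vanish on averaging over the sign $\zeta$ of $y_1$. For the column loss, they vanish on averaging over the bits $z$ of $x_1$. What remains is $-\beta\,\mathbb E_Q[h\kappa g]$, where
$$\kappa(x,y)=\mathbb E_0[2-w_1^{\rm row}-w_1^{\rm col}\mid x_1=x,\ y_1=y].$$
In each loss, the signs $\xi_l$ of the negative pairs are uniform and independent whatever $(x,y)$ is. So $\kappa$ depends only on $(\xi_0,\dots,\xi_D)$. ∎

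The main work is to prove that, whenever $\operatorname{rank}f\le p$,
$$|\mathbb E_Q[h\kappa g]|\le C(\log S)^{D+3}\sqrt{p/S}\;\Gamma.\tag{9}$$

### B.3 A robust Eckart–Young inequality

Put $d=D+2$. Let $\alpha:\mathcal X\to(0,1]$ be a polynomial of degree at most one in $a$. Let $\mu$ be a finite measure on $\mathcal Y$ that is invariant under flipping $\zeta$.

Let $\Pi$ be the orthogonal projection onto the polynomials in $x$ that have degree at most $d$ and are orthogonal to $\alpha$. Define $\mathcal T\varphi=\Pi(\alpha\varphi)$, applied to kernels column by column. This map annihilates constants and does not increase rank. In Lemma 2, norms and singular values refer to $L^2(P_X\times\mu)$.

**Lemma 2.** *Let $f'$ have rank at most $p$, and suppose $g'=f'-f_\star-\gamma$ satisfies $|g'|\le N$, where $N\ge1$. Let $W$ be a kernel that is odd in $z$, odd in $\zeta$, bounded by $4$, and of degree at most $d$ in $x$. If $\sigma:=\sigma_p(\mathcal Tf_\star)>0$, then*
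$$|\langle W,\alpha g'\rangle|\le C\big(\log^d(eN)+\|f_\star\|_\infty^2\big)\Big(1+\frac{\|W\|_{\rm op}}{\sigma}\Big)\Gamma_{\alpha,\mu},\qquad \Gamma_{\alpha,\mu}=\int\mathbb E_xH(\alpha g')\,d\mu.$$

*Proof.* Put $t(y)=\mathbb E_xH(\alpha g'(\cdot,y))$, and call the column $y$ *good* if $t(y)\le1$. The other columns have $\mu$-measure at most $\Gamma_{\alpha,\mu}$. On them $\mathbb E_x|\alpha g'|\le2t(y)$, so they contribute at most $8\Gamma_{\alpha,\mu}$ to $|\langle W,\alpha g'\rangle|$.

On a good column, split $\alpha g'=\varphi_1+\varphi_2$, where $\varphi_1$ keeps the values of magnitude at most one. Then $\|\varphi_1\|_2^2\le t(y)$ and $\|\varphi_2\|_1\le t(y)$.

Hypercontractivity [O'D14, Theorem 9.21] states that $\|\psi\|_q\le(q-1)^{d/2}\|\psi\|_2$ for $q\ge2$ and polynomials $\psi$ of degree at most $d$ on the uniform cube. By duality, with $q=2+\log N$,
$$\|\Pi\varphi_2\|_2\le(q-1)^{d/2}\|\varphi_2\|_{q/(q-1)}\le(q-1)^{d/2}N^{1/q}t(y)^{1-1/q}\le e\log^{d/2}(eN)\sqrt{t(y)}.$$
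Hence $\|\mathcal Tg'(\cdot,y)\|_2^2\le C\log^d(eN)\,t(y)$.

Let $F_\star=\mathcal Tf_\star$. Let $F$ equal $\mathcal Tf'$ on good columns and zero elsewhere. Then $\operatorname{rank}F\le p$ and
$$\|F-F_\star\|^2\le C\big(\log^d(eN)+\|f_\star\|_\infty^2\big)\Gamma_{\alpha,\mu}.$$
The kernel $F_\star$ depends on neither $z$ nor $\zeta$, so its row and column spaces are orthogonal to those of $W$. The columns of $W$ lie in the range of $\Pi$. Therefore the good columns contribute exactly $\langle W,F\rangle$ to $\langle W,\alpha g'\rangle$.

We may assume $W\neq0$, and we set $s=\sigma/\|W\|_{\rm op}$. By the Eckart–Young theorem, $F_\star$ is a best rank-$p$ approximation of both $F_\star+sW$ and $F_\star-sW$. Expanding $\|F-F_\star\mp sW\|^2\ge s^2\|W\|^2$ gives $2s|\langle W,F\rangle|\le\|F-F_\star\|^2$, which proves the lemma. ∎

### B.4 Proof of bound (9)

Note that $\mathbb E_QH(g)\le\Gamma/\eta$. If $\Gamma\ge\eta$, then $\mathbb E_Q|g|\le\sqrt{\Gamma/\eta}+\Gamma/\eta\le2\Gamma/\eta$, and (9) follows from (6). So assume $\Gamma\le\eta$.

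**Step 1: replacing extreme rows.** Call $x$ *extreme* if $\mathbb E_yH(g(x,y))>1/\eta$. Such rows have probability at most $\Gamma$. Choose a row $x^\circ$ with $\mathbb E_yH(g(x^\circ,y))\le1$. Form $f'$ by replacing every extreme row of $f$ with $f(x^\circ,\cdot)$, so that $\operatorname{rank}f'\le p$.

Put $g'=f'-f_\star-\gamma$. On an extreme row, $\mathbb E_y|g'|\le2+2\log S$ and $\mathbb E_y|g|\le2\mathbb E_yH(g)$. Since $|\mathcal Y|\le S^C$, we obtain
$$|g'|\le S^C,\qquad \Gamma':=\mathbb E_Q[\omega H(g')]\le C\Gamma\log S,\qquad \mathbb E_Q|g-g'|\le C(\eta^{-1}+\log S)\Gamma.$$
It therefore suffices to show that
$$|\mathbb E_Q[h\kappa g']|\le C(\log S)^d\sqrt{p/S}\;\Gamma'.\tag{10}$$

Let $\kappa_\pm$ be the value of $\kappa$ at $\xi_0=\pm1$, viewed as a function of $\xi_1,\dots,\xi_D$. Then $h\kappa=W_0+W_1$, where
$$W_0=-h\,\xi_0\,\kappa_-,\qquad W_1=h\,\mathbf 1\{\xi_0=1\}\,(\kappa_++\kappa_-).$$
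Both kernels satisfy the conditions on $W$ in Lemma 2. The first has a very small operator norm, and the second is supported where $\omega=1$.

**Step 2: the kernel $W_0$.** Take $\alpha=1$ and $\mu=P_Y$. Then $\mathcal Tf_\star=f_\star$, so $\sigma\ge c/\sqrt p$ by (7). Also $\Gamma_{\alpha,\mu}\le\Gamma'/\eta$. The kernel $W_0$ is a tensor product of three kernels, which gives $\|W_0\|_{\rm op}\le2(nn_0)^{-1/2}\le2\eta/\sqrt n$. Lemma 2 and (6) yield
$$|\mathbb E_Q[W_0g']|\le C(\log S)^d\big(\eta^{-1}+\sqrt{p/n}\big)\Gamma'\le C(\log S)^d\sqrt{p/S}\;\Gamma'.$$

**Step 3: the kernel $W_1$.** Fix a value $\iota=(i,\zeta_0)$, and let $\mathcal Y_\iota$ be the set of texts having that value. Let $\alpha_\iota(x)=1$ if $\zeta_0a_i=1$, and $\alpha_\iota(x)=\eta$ otherwise. Let $\mu_\iota$ equal the uniform probability measure on $\mathcal Y_\iota$, and equal $\eta P_Y$ outside $\mathcal Y_\iota$. Take $W=W_1\mathbf 1\{y\in\mathcal Y_\iota\}$.

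Since $\alpha_\iota=\omega$ on $\mathcal X\times\mathcal Y_\iota$, and $\eta\le\omega$ everywhere, we have
$$\langle W,\alpha_\iota g'\rangle=\mathbb E_Q[W_1g'\mid y\in\mathcal Y_\iota],\qquad \|W\|_{\rm op}\le\frac4{\sqrt n},\qquad \mathbb E_\iota\,\Gamma_{\alpha_\iota,\mu_\iota}\le2\Gamma',$$
where $\iota$ is uniform in the last expectation.

Next we bound $\sigma$. The kernel $\mathcal Tf_0$ depends only on $a$ and on the text's pair $(i,\zeta_0)$. The kernel $\mathcal Tf_1=\alpha_\iota f_1$ has mean zero in $b$ and in $(\zeta_1,\dots,\zeta_D)$. So the two kernels have orthogonal row spaces and orthogonal column spaces, and we can treat them separately.

- The $p-n_0$ nonzero singular values of $\mathcal Tf_1$ are those of $f_1$ multiplied by $\|\alpha_\iota\|_2\,\mu_\iota(\mathcal Y)^{1/2}\ge1/\sqrt2$. They are at least $c/\sqrt p$.
- Every $\varphi$ in the column space of $f_0$ has mean zero, so $\|\mathcal T\varphi\|_2=\min_t\|\alpha_\iota(\varphi-t)\|_2\ge\eta\|\varphi\|_2$. Also $\mu_\iota\ge\eta P_Y$. Hence $\mathcal Tf_0$ has $n_0$ singular values that are at least $\eta^{3/2}\lambda/\sqrt{n_0}\ge c\eta^{5/2}\ge c/\sqrt p$, by (1) and (6).

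Thus $\sigma\ge c/\sqrt p$. Applying Lemma 2 and averaging over $\iota$ gives
$$|\mathbb E_Q[W_1g']|\le C(\log S)^d\sqrt{p/S}\;\Gamma'.$$
With Step 2, this proves (10), and hence (9). ∎

### B.5 Completing the proof

The constants in Lemma 1 and (9) do not depend on $c_0$ or $K$. For small enough $c_0$, every score of rank at most $p$ therefore satisfies
$$\mathsf R_K(f)-\mathsf R_K(f_\star)\ge\tfrac12\mathcal E-Cc_0\Gamma\ge\tfrac14\mathcal E\ge c\,\Gamma.\tag{11}$$
So $f_\star$ is a minimizer, and every minimizer equals $f_\star+\gamma$ for a constant $\gamma$. If $\gamma\ne0$, this kernel has rank $p+1$. Hence $f_\star$ is the unique minimizer, and Assumption 2 holds by Appendix B.1.

Suppose $\langle u,v\rangle=f_\star$ in dimension $p$. Since $f_\star$ has rank $p$, the vectors $v(y)$ span $\mathbb R^p$. Thus $u(x)$ is determined by the row $f_\star(x,\cdot)$ and is a function of $(a,b)$. In the same way, $v$ does not depend on $(k,\zeta)$.

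Averaging $r$ over $z$, or over $(k,\zeta)$, gives $r_0$. Hence $\|r-r_u\|\ge\|r-r_0\|=\beta$. By data processing, both $\mathrm{Suff}(u)$ and $\mathrm{Suff}(v)$ are at least
$$\mathbb E_Q\Big[r\log\frac r{r_0}\Big]\ge\frac{\beta^2}2\,\mathbb E_Q\frac1{r_0}\ge\frac{\beta^2}{4\eta}.$$
The first inequality averages over $h$ and uses $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. The second is Jensen's inequality on the event $\{\xi_0=-1\}$, which has probability $1/2$ and on which $r_0$ has mean $\eta$. Substituting $\beta$ and $\eta$ proves Theorem 3. ∎

**Proof of Remark 1.** If $|f|\le\log c_1$, then $|g|\le4\log c_1$. Skip Step 1 of Appendix B.4, and apply Steps 2 and 3 with $g'=g$ and $N=4\log c_1$. Every power of $\log S$ is then replaced by a constant depending on $A$ and $c_1$. The minimizer is interior because $|f_\star|<\log c_1$. ∎

**Proof of Remark 2.** Use the construction with $c_1=8$, dimension $2p+2$ and exponent $A+1$. Then $\omega\ge1/2$. If $|f|\le B$, then $|g|\le CB$, so $\Gamma\ge c\|g\|^2/B$. If also $\operatorname{rank}f\le p$, then $f-\gamma$ has rank at most $p+1$. By (7) and the Eckart–Young theorem, $\|g\|^2\ge c$. The excess risk of $f$ is at least $\mathsf R_K(f)-\mathsf R_K(f_\star)$, which is at least $c/B$ by (11). ∎
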